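# EXTENDED CQ ALGORITHM WITH PERTURBED SELECTION FOR THE INCONSISTENT MULTIPLE-SETS SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gao, Li and Zhou proved that the CQ algorithm with selection of the farthest sets converges for a multiple-sets split feasibility problem in $\mathbb R^n$, provided that a solution exists and the matrix has full column rank. We study the iteration without these two assumptions, for general closed convex sets and the full range of step sizes. Suppose only that any $n$ of the constraints have a common solution. Then, for almost every choice of fixed weights in the selection rule, every generated sequence converges to a solution if there is one, and R-linearly to one of finitely many cycles otherwise. For $n\ge3$ the number $n$ cannot be lowered to $n-1$, even if one asks only for typical initial points. For arbitrary data we give a randomized rule, with an arbitrarily small selection tolerance, under which the sequence is almost surely either unbounded or convergent to a cycle. Unboundedness is excluded if one constraint set in $\mathbb R^n$ is bounded or all sets are polyhedral. Examples show that the unperturbed rule may fail to approach a cycle.

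**Key words:** *multiple-sets split feasibility problem, extended CQ algorithm, selection technique, inconsistent constraints, limit cycle, Helly's theorem*

**Mathematics Subject Classification:** *47J25, 52A35, 65K05, 90C25*

## 1 Introduction

Let $C_1,\dots,C_s\subset\mathbb R^n$ and $Q_1,\dots,Q_t\subset\mathbb R^m$ be nonempty closed convex sets, and let $A\in\mathbb R^{m\times n}$. The multiple-sets split feasibility problem (MSFP) asks for a point of

$$\mathcal E=\Big\{x\in\bigcap_{i=1}^sC_i\ \Big|\ Ax\in\bigcap_{j=1}^tQ_j\Big\}.\tag{1.1}$$

The case $s=t=1$ goes back to Censor and Elfving [8], and the general model to Censor *et al.* [9]. In applications the sets encode noisy measurements or competing prescriptions, so $\mathcal E$ may well be empty.

Several classical methods remain convergent in that situation. For $s=t=1$, Byrne's CQ algorithm converges to a minimizer of $d(Ax,Q_1)$ over $C_1$ whenever one exists [7]. The simultaneous method of [9] minimizes a proximity function. Gubin, Polyak and Raik [17] showed that cyclic projections in $\mathbb R^n$ converge to a cycle if one set is bounded. Further results are surveyed in [11].

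Methods that select the farthest set are well understood for consistent problems; see [2], the selection technique of Yao *et al.* [24], and the recent work [10]. For inconsistent problems, the results known to us concern linear systems. They include the boundedness theorems of Block and Levin [5] and Amaldi and Hauser [1], the error bounds of Haddock and Needell [18], and Mazurov's study of when the set of limit points is finite [21].

Throughout, $L=\|A\|^2$, $\gamma>0$ and $\gamma L<2$. For a pair $\nu=(i,j)$ in $\mathcal I=\{1,\dots,s\}\times\{1,\dots,t\}$, put

$$f_\nu(x)=\big(d(x,C_i)^2+d(Ax,Q_j)^2\big)^{1/2},\qquad r(x)=\max_{\nu\in\mathcal I}f_\nu(x),\tag{1.2}$$

$$S_jx=x-\gamma A^T(I-P_{Q_j})Ax,\qquad T_\nu=P_{C_i}S_j.\tag{1.3}$$

The extended CQ algorithm of Gao, Li and Zhou [16] is $x_{k+1}=T_{\nu_k}x_k$, where $\nu_k$ maximizes $f_\nu(x_k)$. Their main result [16, Theorem 3.3] states that $\{x_k\}$ converges to a point of $\mathcal E$ if $\mathcal E\neq\emptyset$ and $A$ has full column rank. A standard Fejér argument removes the rank condition (Lemma 3.1). The real restriction is $\mathcal E\ne\emptyset$. By Helly's theorem, it says that any $n+1$ of the constraints $x\in C_i$, $Ax\in Q_j$ have a common solution.

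In this paper we extend the theorem beyond consistency. We say that $\{x_k\}$ *converges to a cycle* if $\|x_k-\bar x_k\|\to0$ for some periodic sequence $\{\bar x_k\}$. For the rule of [16] even this can fail (Section 4.1), so we allow arbitrarily small perturbations of the selection. The maps $T_\nu$ and the step size are never changed. There are three results.

1. Let $\nu_k$ maximize $\omega_\nu f_\nu(x_k)$ for fixed weights $\omega_\nu>0$. Suppose that $\mathcal E=\emptyset$, but any $n$ constraints have a common solution. Then, for all weights outside a closed set of Hausdorff dimension at most $st-1$, every sequence converges R-linearly to one of finitely many cycles (Theorem 3.6). In checking the hypothesis, strongly convex sets $C_i$ may be ignored and polyhedra may be split into single inequalities.

2. For every $n\ge3$, the hypothesis of Theorem 3.6 is sharp. With $n-1$ in place of $n$, convergence to a cycle can fail for every initial point in an open set and almost all weights near $(1,\dots,1)$ (Theorem 4.1).

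3. For arbitrary data, a randomized rule that only selects nearly farthest pairs produces, almost surely, a sequence that is unbounded or converges to a cycle. The sequence is bounded if some $C_i$ is bounded or all sets are polyhedral (Theorem 3.9). This is a counterpart of the theorem of [17] for the selection technique.

Periodicity for typical parameters is a familiar theme for piecewise *contractions*. It was proved by Nogueira, Pires and Rosales [23] on the interval, with fixed branches and a varying partition. Gaivão [14] estimated the dimension of exceptional sets, and Gaivão and Pires [15] and Jain and Liverani [19] treated higher dimensions. From this literature we take the strategy of counting itineraries and covering the exceptional parameters. Those theorems do not apply here, because the maps $T_\nu$ are only nonexpansive and need not be injective or smooth. Our main task is to determine when the geometry of the sets forces contraction, and what happens when it does not.

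Section 2 describes the two selection rules and the basic estimates. Section 3 proves the convergence theorems. Section 4 contains the examples showing sharpness, and Section 5 concludes.

## 2 The Extended CQ Algorithm with Perturbed Selection

We first collect the known results that will be used.

**Lemma 2.1.** *Let $K$ be a nonempty closed convex set and $P=P_K$. For all $x,y$ and all $z\in K$:*

(1) $\langle x-Px,z-Px\rangle\le0$;

(2) $\|(I-P)x-(I-P)y\|^2\le\langle x-y,(I-P)x-(I-P)y\rangle$;

(3) $\|Px-Py\|^2\le\|x-y\|^2-\|(I-P)x-(I-P)y\|^2$.

*Proof.* See [3]. □

A map $T$ is *averaged* if there is $c>0$ such that $\|Tx-Ty\|^2\le\|x-y\|^2-c\|(I-T)x-(I-T)y\|^2$ for all $x,y$.

**Lemma 2.2.** (1) *If any $N+1$ or fewer members of a finite family of convex sets in $\mathbb R^N$ have a common point, then all members have a common point.*

(2) *Let $T$ be a finite composition of averaged maps of $\mathbb R^n$. If $\{T^kx\}$ is bounded, then it converges.*

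(3) *Let $\bar\lambda<2$ and $y_{k+1}=y_k+\lambda_k(P_{F_k}y_k-y_k)$, where $0\le\lambda_k\le\bar\lambda$ and the $F_k$ belong to a finite family of affine subspaces of $\mathbb R^n$. Then $\{y_k\}$ is bounded.*

*Proof.* Part (1) is Helly's theorem [13]. In (2), $T$ is averaged [3] and has a fixed point [6], so the Krasnosel'skiĭ–Mann theorem [3] applies. Part (3) is stated by Meshulam [22] and proved in [4]. □

The first rule attaches a weight to each split feasibility subproblem.

---

**Algorithm 1** Extended CQ algorithm with fixed weights

**Initialization.** Choose $\omega\in(0,\infty)^{\mathcal I}$ and $x_0\in\mathbb R^n$. Set $k=0$.

**Step 1.** Choose any $\nu_k$ that maximizes the score $\omega_\nu f_\nu(x_k)$.

**Step 2.** Set $x_{k+1}=T_{\nu_k}x_k$, increase $k$ by one, and return to Step 1.

---

Unit weights give exactly the iteration of [16]. The second rule has a tolerance $\eta\in(0,1)$, which may be arbitrarily close to $1$. It selects from

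$$\mathcal A(x)=\{\nu\in\mathcal I\mid f_\nu(x)>\eta\, r(x)\}$$

and repeats its recent choices for as long as it can.

---

**Algorithm 2** Extended CQ algorithm with repeated selections

**Initialization.** Choose $\eta\in(0,1)$, $x_0\in\mathbb R^n$, and a distribution that gives positive probability to every pair of integers $1\le p\le q$. An *iteration* sets $x_{k+1}=T_{\nu_k}x_k$ and increases $k$ by one, starting from $k=0$.

**Step 1.** Draw $(p,q)$ independently of the past.

**Step 2.** Perform $q$ iterations, each time drawing $\nu_k$ uniformly from $\mathcal A(x_k)$.

**Step 3.** While $\nu_{k-p}\in\mathcal A(x_k)$, perform an iteration with $\nu_k=\nu_{k-p}$. When this test fails, return to Step 1.

---

If $r(x_k)=0$, then $x_k\in\mathcal E$ and the sequence is kept constant from then on. One pass through Steps 1–3 is called a *round*.

For $\eta\in(0,1]$, an *$\eta$-orbit* is a finite or infinite sequence with

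$$x_{k+1}=T_{\nu_k}x_k,\qquad f_{\nu_k}(x_k)\ge\eta\,r(x_k).$$

Both algorithms generate $\eta$-orbits, the first with $\eta=\min_\nu\omega_\nu/\max_\nu\omega_\nu$. For a *word* $w=(\nu_0,\dots,\nu_{l-1})$ we write $T_w=T_{\nu_{l-1}}\cdots T_{\nu_0}$. The functions $f_\nu$ and $r$ are Lipschitz with constant $\sqrt{1+L}$.

For a given $\nu=(i,j)$, put

$$g(x)=(I-P_{Q_j})Ax,\qquad h(x)=(I-P_{C_i})S_jx,\qquad \mu=\gamma(2-\gamma L)>0,$$

so that

$$x-T_\nu x=\gamma A^Tg(x)+h(x).\tag{2.1}$$

**Lemma 2.3.** *There are $\alpha,\beta>0$, depending only on $\gamma$ and $L$, such that for all $x,y,z\in\mathbb R^n$,*

$$\|T_\nu x-T_\nu y\|^2\le\|x-y\|^2-\mu\|g(x)-g(y)\|^2-\|h(x)-h(y)\|^2,\tag{2.2}$$

$$\begin{aligned}\|T_\nu x-z\|^2\le{}&\|x-z\|^2-\mu\|g(x)\|^2-\|h(x)\|^2\\&+2\gamma\langle g(x),Az-P_{Q_j}Ax\rangle+2\langle h(x),z-T_\nu x\rangle,\end{aligned}\tag{2.3}$$

$$\mu\|g(x)\|^2+\|h(x)\|^2\ge2\alpha f_\nu(x)^2,\tag{2.4}$$

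$$\|T_\nu x-z\|^2\le\|x-z\|^2-\alpha f_\nu(x)^2+\beta r(z)^2.\tag{2.5}$$

*In particular, $T_\nu$ is averaged, and hence nonexpansive.*

*Proof.* Expanding the square and using Lemma 2.1(2) gives

$$\|S_jx-S_jy\|^2\le\|x-y\|^2-\mu\|g(x)-g(y)\|^2.$$

Lemma 2.1(3) then gives (2.2), and (2.1) shows that $T_\nu$ is averaged.

Write $g=g(x)$ and $h=h(x)$. Inequality (2.3) follows from

$$\|S_jx-z\|^2\le\|x-z\|^2-\mu\|g\|^2+2\gamma\langle g,Az-P_{Q_j}Ax\rangle,$$

$$\|T_\nu x-z\|^2=\|S_jx-z\|^2-\|h\|^2+2\langle h,z-T_\nu x\rangle.$$

Since $d(x,C_i)\le\|x-T_\nu x\|$, (2.1) yields $f_\nu(x)^2\le(1+2\gamma^2L)\|g\|^2+2\|h\|^2$. This proves (2.4).

By Lemma 2.1(1), the last two terms of (2.3) add up to at most

$$2\gamma\|g\|\,d(Az,Q_j)+2\|h\|\,d(z,C_i)\le\tfrac12\big(\mu\|g\|^2+\|h\|^2\big)+2\max\{1,\gamma^2/\mu\}\,r(z)^2.$$

Together with (2.4), this gives (2.5). □

## 3 Convergence Analysis

We begin with properties shared by all $\eta$-orbits. Part (1) below is the usual Fejér argument [2].

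**Lemma 3.1.** *Fix $\eta\in(0,1]$, and consider infinite $\eta$-orbits.*

(1) *If $\mathcal E\ne\emptyset$, every $\eta$-orbit converges to a point of $\mathcal E$.*

(2) *If $r$ is coercive, there is a closed ball $B$ centered at $0$ that every $\eta$-orbit enters and no $\eta$-orbit leaves.*

(3) *If all $C_i$ and $Q_j$ are polyhedral, every $\eta$-orbit is bounded.*

(4) *A bounded $\eta$-orbit with eventually periodic $\{\nu_k\}$ converges to a cycle.*

(5) *If an $\eta$-orbit converges to a cycle of period $p$, then*

$$\frac1p\sum_{k=0}^{p-1}r(\bar x_k)^2\le\frac{\beta}{\alpha\eta^2}\inf_z r(z)^2.$$

*Proof.* (1) For $z\in\mathcal E$, (2.5) shows that $\|x_k-z\|$ is nonincreasing and $r(x_k)\to0$. Hence there is a cluster point, and it lies in $\mathcal E$. Taking it as $z$ gives convergence.

(2) The set $B_0=\{x\mid\alpha\eta^2r(x)^2\le\beta r(0)^2+1\}$ is bounded. Apply (2.5) with $z=0$. A step from outside $B_0$ decreases $\|x_k\|^2$ by at least $1$, and a step from $B_0$ increases it by at most $\beta r(0)^2$. Take the ball of squared radius $\sup_{B_0}\|x\|^2+\beta r(0)^2$.

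(3) At each point, the projection onto a polyhedron agrees with the projection onto the affine hull of one of its finitely many faces. Let $F$ be such an affine hull for $Q_j$, and write $(I-P_F)y=\Pi(y-y_F)$ with an orthogonal projector $\Pi$. The corresponding step $S_j$ is

$$x\mapsto x-\gamma A^T\Pi A(x-x_F),$$

where $x_F$ is a least squares solution of $\Pi Ax=\Pi y_F$. Diagonalizing $A^T\Pi A$ writes this map as a product of $n$ relaxed projections onto mutually orthogonal hyperplanes through $x_F$, with parameters in $[0,\gamma L]$. Now apply Lemma 2.2(3).

(4) Apply Lemma 2.2(2) to the composition over one period, and use the continuity of the $T_\nu$.

(5) Average (2.5) over the first $N$ steps and let $N\to\infty$. □

By (5), the mean square residual on a limit cycle is optimal up to a factor that depends only on $\gamma$, $L$ and $\eta$.

We now formulate the hypothesis that replaces consistency. A compact convex set $K$ is called *strongly convex* if, for some $R>0$,

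$$\langle x-P_Kx,z-P_Kx\rangle\le-\frac{d(x,K)}{2R}\|z-P_Kx\|^2\qquad\text{for all }x\text{ and all }z\in K.\tag{3.1}$$

Points, balls and solid ellipsoids are examples.

**Definition 3.2.** To each set $K$ among the $C_i$ and $Q_j$, assign a family $\mathcal F(K)$ in one of the following ways:

(a) $\mathcal F(K)=\{K\}$;

(b) if $K$ is polyhedral, $\mathcal F(K)$ is a finite family of closed half-spaces with intersection $K$;

(c) if $K$ is strongly convex, $\mathcal F(K)$ is empty. For $K=Q_j$ this option is allowed only when $A$ has full column rank.

The *test sets* are the members of the families $\mathcal F(C_i)$ and the preimages under $A$ of the members of the families $\mathcal F(Q_j)$. The problem satisfies *condition* $(\mathrm H_N)$ if the families can be chosen so that any $N$ or fewer test sets have a common point.

Condition $(\mathrm H_n)$ holds for every consistent problem, and more generally whenever any $n$ constraints have a common solution. It also holds in each of the following cases:

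- all $C_i$ are strongly convex, and $Ax\in\bigcap_jQ_j$ for some $x\in\mathbb R^n$;
- all $C_i$ and $Q_j$ are strongly convex, and $A$ has full column rank;
- all sets are polyhedral, and any $n$ or fewer of the resulting inequalities in $x$ have linearly independent normals.

The next lemma uses the classical passage from Helly's theorem to line transversals [13].

**Lemma 3.3.** *Assume $(\mathrm H_n)$. For every unit vector $v$, some line $z+\mathbb Rv$ meets all test sets. If moreover $\mathcal E=\emptyset$, then $r$ is coercive and $\rho:=\min r>0$.*

*Proof.* For the first claim, project the test sets onto $v^\perp$ and apply Lemma 2.2(1) in dimension $n-1$.

Suppose that $r$ is not coercive. Then there are points $y_N$ with $r(y_N)$ bounded, $\|y_N\|\to\infty$ and $y_N/\|y_N\|\to v$. Thus $v$ lies in the recession cone of every $C_i$, and $Av$ lies in that of every $Q_j$. Consequently option (c) was not used, and $v$ is a recession direction of every test set. Take a line $z+\mathbb Rv$ as above. For large $\tau$, the point $z+\tau v$ lies in all test sets, and hence in $\mathcal E$.

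So if $\mathcal E=\emptyset$, then $r$ is coercive, and its minimum is attained and positive. □

The key lemma describes the directions in which a CQ step fails to contract. It requires no smoothness of the sets.

**Lemma 3.4.** *Let $y_N,y_N'\to x$ and $\delta_N>0$. Suppose that*

$$\frac{y_N'-y_N}{\delta_N}\to v,\qquad\|v\|=1,\qquad\frac{\|T_\nu y_N'-T_\nu y_N\|}{\delta_N}\to1.$$

*Then:*

(1) $(T_\nu y_N'-T_\nu y_N)/\delta_N\to v$;

(2) $\langle x-T_\nu x,v\rangle=0$;

(3) *if the line $z+\mathbb Rv$ meets all test sets, then $\|T_\nu x-z\|^2\le\|x-z\|^2-2\alpha f_\nu(x)^2$.*

*Proof.* By (2.2), both $g(y_N')-g(y_N)$ and $h(y_N')-h(y_N)$ are $o(\delta_N)$. With (2.1), this gives (1).

Let $(K,\xi_N,\xi_N',e,\zeta)$ stand for either

$$(Q_j,\,Ay_N,\,Ay_N',\,Av,\,Az)\qquad\text{or}\qquad(C_i,\,S_jy_N,\,S_jy_N',\,v,\,z),$$

and write $P=P_K$. In both cases $\xi_N$ and $\xi_N'$ have a common limit $\xi$, and

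$$\frac{\xi_N'-\xi_N}{\delta_N}\to e,\qquad\frac{P\xi_N'-P\xi_N}{\delta_N}\to e.\tag{3.2}$$

The vector $u=\xi-P\xi$ equals $g(x)$ in the first case and $h(x)$ in the second. Lemma 2.1(1) gives

$$\langle\xi_N-P\xi_N,P\xi_N'-P\xi_N\rangle\le0\le\langle\xi_N'-P\xi_N',P\xi_N'-P\xi_N\rangle.\tag{3.3}$$

Dividing by $\delta_N$ and passing to the limit, we get $\langle u,e\rangle=0$. By (2.1), this proves (2).

In view of (2.3) and (2.4), part (3) follows once we show

$$\langle u,\zeta-P\xi\rangle\le0.\tag{3.4}$$

The set $\zeta+\mathbb Re$ meets every member of $\mathcal F(K)$. We distinguish the three options of Definition 3.2.

(a) Some point $\zeta+\tau e$ lies in $K$. Lemma 2.1(1) and $\langle u,e\rangle=0$ give (3.4).

(b) Let the half-spaces be $\langle a_l,\cdot\rangle\le b_l$. Along a subsequence, the set $J$ of inequalities active at $P\xi_N$ is constant. The vectors $\xi_N-P\xi_N$ then lie in the closed cone generated by $\{a_l\}_{l\in J}$. Hence $u=\sum_{l\in J}\lambda_la_l$ with $\lambda_l\ge0$.

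For $l\in J$ we have $\langle a_l,P\xi\rangle=b_l$. We also have $\langle a_l,P\xi_N'-P\xi_N\rangle\le0$, so $\langle a_l,e\rangle\le0$. Since $\langle u,e\rangle=0$, it follows that $\langle a_l,e\rangle=0$ whenever $\lambda_l>0$. For such $l$, the half-space meets $\zeta+\mathbb Re$ and therefore contains $\zeta$. Thus $\langle a_l,\zeta-P\xi\rangle\le0$, and (3.4) follows.

(c) Here $e\neq0$. Replacing the left inequality of (3.3) by (3.1), we obtain

$$\langle\xi_N'-\xi_N,P\xi_N'-P\xi_N\rangle\ge\Big(1+\frac{d(\xi_N,K)}{2R}\Big)\|P\xi_N'-P\xi_N\|^2.$$

By (3.2), $\|e\|^2\ge(1+\|u\|/(2R))\|e\|^2$. Hence $u=0$. □

Although a single step need not contract, long selected words do.

**Proposition 3.5.** *Assume $(\mathrm H_n)$ and $\mathcal E=\emptyset$. Fix $\eta\in(0,1]$, and let $B$ be the ball of Lemma 3.1(2). There are $c>0$ and $\lambda\in(0,1)$ such that every $\eta$-orbit $x_0,\dots,x_l$ in $B$, with word $w$, satisfies*

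$$\|T_wy-x_l\|\le c\lambda^l\qquad\text{for all }y\in B.\tag{3.5}$$

*Proof.* We claim that, for some integer $M\ge2$, every $\eta$-orbit $x_0,\dots,x_M$ in $B$, with word $w$, satisfies

$$\|T_wy-x_M\|\le(1-1/M)\|y-x_0\|\qquad\text{whenever }\|y-x_0\|\le1/M.\tag{3.6}$$

Otherwise, for every $M$ there are an orbit $\{x_k^M\}$, with pairs $\nu_k^M$, and a point $y^M$ violating (3.6). Put $\delta_M=\|y^M-x_0^M\|\in(0,1/M]$. Along a diagonal subsequence,

$$x_0^M\to x_0,\qquad (y^M-x_0^M)/\delta_M\to v,$$

and for each $k$ the pair $\nu_k^M$ is eventually equal to some $\nu_k$. By continuity, $x_{k+1}=T_{\nu_k}x_k$ is an infinite $\eta$-orbit.

By nonexpansiveness, the images of $y^M$ and $x_0^M$ after any $k\le M$ steps are at a distance between $(1-1/M)\delta_M$ and $\delta_M$. By induction on $k$, using its part (1), Lemma 3.4 therefore applies at every $x_k$ with the same $v$. Choose $z$ by Lemma 3.3. Then

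$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha\eta^2\rho^2\qquad\text{for all }k,$$

which is impossible. This proves the claim.

Let $\Delta=\max\{1,\operatorname{diam}B\}$ and $\|y-x_0\|\le\Delta$. Applying (3.6) to $y'=x_0+(y-x_0)/(M\Delta)$ gives

$$\|T_wy-x_M\|\le\|y-y'\|+\Big(1-\frac1M\Big)\|y'-x_0\|=\Big(1-\frac1{M^2\Delta}\Big)\|y-x_0\|.$$

Distances never increase, so this estimate can be iterated over consecutive blocks of length $M$. This yields (3.5). □

We can now prove the first convergence theorem.

**Theorem 3.6.** *Assume $(\mathrm H_n)$.*

(1) *If $\mathcal E\neq\emptyset$, then for all weights every sequence generated by Algorithm 1 converges to a point of $\mathcal E$.*

(2) *If $\mathcal E=\emptyset$, there is a relatively closed set $Z\subset(0,\infty)^{\mathcal I}$, of Hausdorff dimension at most $st-1$, with the following property. For each $\omega\notin Z$ there are finitely many cycles such that every sequence generated by Algorithm 1 converges R-linearly to one of them, and $\{\nu_k\}$ is eventually periodic. This holds for every initial point and every way of breaking ties.*

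*Proof.* Part (1) is contained in Lemma 3.1. For (2), let $Z$ be the complement of the interior of the set of weights for which the conclusion holds. It is invariant under positive scaling. Countably many multiples of cubes $\Theta=(\eta,1)^{\mathcal I}$ cover $(0,\infty)^{\mathcal I}$, so it suffices to bound the dimension of $Z\cap\Theta$. Fix $\eta\in(0,1)$, and take $B,c,\lambda$ from Proposition 3.5.

*Step 1: ambiguous words.* For $\omega\in\Theta$, let $W_l(\omega)$ be the set of words of length $l$ that Algorithm 1 can produce from a point of $B$. Since orbits do not leave $B$, every block of $N$ consecutive letters of such a word lies in $W_N(\omega)$.

Put $y_w=T_w0$ and $\varepsilon_l=2\sqrt{1+L}\,c\lambda^l$. Call $w\in W_l(\omega)$ *ambiguous* if the two largest scores $\omega_\nu f_\nu(y_w)$ differ by at most $\varepsilon_l$. Let $V_l(\omega)$ be the set of ambiguous words; it is empty if $st=1$.

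By (3.5), the scores at the end of any run in $B$ with word $w$ differ from those at $y_w$ by at most $\varepsilon_l/2$. Hence a word that is not ambiguous determines the next pair, and

$$|W_{l+1}(\omega)|\le|W_l(\omega)|+st\,|V_l(\omega)|.\tag{3.7}$$

Define

$$Z'=\{\omega\in\Theta\mid V_l(\omega)\ne\emptyset\text{ for all }l\ge1\}.$$

Since $B$ is compact, the condition $w\in V_l(\omega)$ is closed in $\omega$ for each $w$. Thus $Z'$ is closed in $\Theta$.

*Step 2: $Z\cap\Theta\subset Z'$.* Suppose that $V_l(\omega)=\emptyset$. From $l$ steps after the sequence enters $B$, each $\nu_k$ is a fixed function of the preceding $l$ pairs. So $\{\nu_k\}$ is eventually periodic, and only finitely many periodic tails can occur.

Let the tail have period $p$ from an index $k_0$ with $x_{k_0}\in B$. The points $x_{k_0}$ and $x_{k_0+p}$ follow the same words, so (3.5) gives

$$\|x_{k+p}-x_k\|\le c\lambda^{k-k_0}\qquad(k\ge k_0).$$

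Thus $\{x_k\}$ converges R-linearly to a cycle. By (3.5) again, the cycle depends only on the tail. The conclusion therefore holds on the open set $\Theta\setminus Z'$.

*Step 3: the dimension of $Z'$.* By submultiplicativity, the limit $\kappa(\omega)=\lim_l l^{-1}\log|W_l(\omega)|$ exists. For $\omega\in Z'$,

$$\limsup_{l\to\infty}l^{-1}\log|V_l(\omega)|\ge\kappa(\omega).\tag{3.8}$$

Indeed, the left side is nonnegative, and for any larger number $\sigma$, (3.7) gives $|W_l(\omega)|=O(e^{\sigma l})$.

Fix $\epsilon>0$. For $N\ge1$ and a nonempty set $F\subset\mathcal I^N$, put $\phi=N^{-1}\log|F|$ and

$$Z_F=\{\omega\in Z'\mid W_N(\omega)=F,\ \kappa(\omega)>\phi-\epsilon\}.$$

These countably many sets cover $Z'$. Cutting words into blocks of length $N$ shows that $U_l=\bigcup_{\omega\in Z_F}W_l(\omega)$ has at most $(st)^Ne^{\phi l}$ elements.

Cover $\Theta$ by a grid of cubes of side $\lambda^l$. Call a cube *heavy* if it contains some $\omega\in Z_F$ with $|V_l(\omega)|\ge e^{(\phi-\epsilon)l}$. By (3.8), each point of $Z_F$ lies in a heavy cube for infinitely many $l$.

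Suppose that $w\in V_l(\omega)$, and let $\nu$ have the largest score at $y_w$. Then $f_\nu(y_w)\ge\eta\rho$, and for some $\nu'\ne\nu$,

$$|\omega_\nu f_\nu(y_w)-\omega_{\nu'}f_{\nu'}(y_w)|\le\varepsilon_l.$$

So $\omega$ lies within distance $\varepsilon_l/(\eta\rho)$ of one of at most $(st)^2$ hyperplanes that depend only on $w$. Hence the weights for which a given word is ambiguous meet at most $c_1\lambda^{-(st-1)l}$ cubes, where $c_1$ is independent of $w$ and $l$.

Counting pairs of a heavy cube and a word of $U_l$ that is ambiguous somewhere in it, we find at most

$$c_1(st)^Ne^{\epsilon l}\lambda^{-(st-1)l}$$

heavy cubes. If $\sigma>st-1+\epsilon/\log(1/\lambda)$, the $\sigma$-th powers of the diameters of all heavy cubes, over all $l$, have a finite sum. So $Z_F$ has zero $\sigma$-dimensional Hausdorff measure, and the same holds for $Z'$. Letting $\epsilon\to0$ completes the proof. □

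**Remark 3.7.** The good weights form an open dense set of full measure, but the unit weights may be exceptional. For any weights and any data, a bounded sequence of Algorithm 1 converges to a cycle if the maximizing pair is unique at each cluster point. Indeed, the gap between the two largest scores is then eventually bounded below. Two late iterates that are close enough select the same pair and stay at least as close. So $\{\nu_k\}$ is eventually periodic, and Lemma 3.1(4) applies.

We now drop $(\mathrm H_n)$. Proposition 3.5 is no longer available, and we replace it by a closing lemma.

Fix $\eta\in(0,1)$. A word $(\nu_0,\dots,\nu_{l-1})$ is *admissible at $x$* if $\nu_k\in\mathcal A(x_k)$ for all $k<l$ along the orbit that it generates from $x_0=x$. For a given word, this is an open condition on $x$. Let

$$O(x)=\{T_wx\mid w\text{ is admissible at }x\},$$

where the empty word is allowed. The minimal set used below is an invariant control set in the sense of control theory [12].

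**Lemma 3.8.** *Suppose that $\mathcal E=\emptyset$ and $O(x)$ is bounded. Then there are a point $x^*\in\overline{O(x)}$ and a nonempty word $w$, admissible at $x^*$, such that $T_wx^*=x^*$.*

*Proof.* Call a set invariant if it contains $O(y)$ whenever it contains $y$. Since admissibility is an open condition and the maps $T_w$ are continuous, the closure of an invariant set is invariant. By Zorn's lemma, $\overline{O(x)}$ contains a minimal nonempty compact invariant set $D$. Minimality gives

$$\overline{O(y)}=D\qquad\text{for all }y\in D.\tag{3.9}$$

Fix $\hat x\in D$, and put $Y=\operatorname{span}(D-\hat x)$ and $D(\delta)=\{y\in D\mid\|y-\hat x\|\le\delta\}$.

Choose finitely many points of $D$ whose differences from $\hat x$ form a basis of $Y$. By (3.9), an admissible orbit from $\hat x$ can pass arbitrarily close to each of them in turn. So there is a nonempty word $\hat w$, admissible at $\hat x$, whose increments $x_{k+1}-x_k$ span $Y$. (If $Y=\{0\}$, take any pair in $\mathcal A(\hat x)$, which is nonempty because $r(\hat x)>0$.)

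We claim that there are $\delta_0>0$ and $\theta\in(0,1)$ such that $\hat w$ is admissible on $D(\delta_0)$ and

$$\|T_{\hat w}y'-T_{\hat w}y\|\le\theta\|y'-y\|\qquad\text{for all }y,y'\in D(\delta_0).\tag{3.10}$$

Otherwise there are points $y_N\neq y_N'$ of $D$, tending to $\hat x$, for which the ratio of the two distances tends to $1$. We may assume that $(y_N'-y_N)/\|y_N'-y_N\|$ tends to a unit vector $v\in Y$. Applying Lemma 3.4(1) and (2) along $\hat w$ shows that $v$ is orthogonal to all the increments. This is a contradiction.

For $\epsilon>0$, the open sets

$$\{y\mid w\text{ is admissible at }y,\ \|T_wy-\hat x\|<\epsilon\},$$

indexed by words $w$, cover $D$ by (3.9). Let $\sigma(\epsilon)>0$ be a Lebesgue number of this cover. Then every subset of $D$ of diameter at most $\sigma(\epsilon)$ is mapped into $D(\epsilon)$ by a single word that is admissible on the whole subset.

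Put $\delta=\min\{\delta_0,\sigma(\delta_0)/2\}$, and start with the set $D(\delta)$. Apply $\hat w$, return the image to $D(\delta_0)$ by such a word, apply $\hat w$ again, and continue. After $N$ applications of $\hat w$, the image has diameter at most $\theta^N\sigma(\delta_0)$. Choose $N\ge1$ so that this is at most $\sigma(\delta)$. One more word then maps the image into $D(\delta)$.

The concatenated word $w$ is admissible on $D(\delta)$. By (3.10), $T_w$ is a contraction of this compact set into itself. Its fixed point is the required $x^*$. □

**Theorem 3.9.** *Let the nonempty closed convex sets $C_i,Q_j$, the matrix $A$, the tolerance $\eta\in(0,1)$ and the point $x_0$ be arbitrary. Let $\{x_k\}$ be generated by Algorithm 2.*

(1) *If $\mathcal E\ne\emptyset$, then $\{x_k\}$ converges to a point of $\mathcal E$.*

(2) *If $\mathcal E=\emptyset$, then almost surely either $\{x_k\}$ is unbounded, or $\{\nu_k\}$ is eventually periodic and $\{x_k\}$ converges to a cycle.*

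(3) *If $r$ is coercive (for instance, if some $C_i$ is bounded), or if all sets are polyhedral, then $\{x_k\}$ converges to a cycle almost surely.*

*Proof.* Part (1) is Lemma 3.1(1). Part (3) follows from (1), (2) and Lemma 3.1(2), (3).

To prove (2), fix an integer $R\ge1$ and let $B_R=\{x\mid\|x\|\le R\}$. A *prescription* consists of values $p\le q$ and a word of length $q$ for Step 2. We show that every $x\in B_R$ has a neighborhood and a prescription, admissible on that neighborhood, with the following property: a round that starts there and follows the prescription either leaves $B_R$ or never ends.

If $O(x)$ is unbounded, prescribe $p=1$ and an admissible word $w$ with $\|T_wx\|>R$. Both properties of $w$ persist near $x$.

If $O(x)$ is bounded, take $x^*$ and $w$ from Lemma 3.8. The word $w$ is admissible on an open ball $G$ centered at $x^*$, and $T_wG\subset G$ by nonexpansiveness. Since $x^*\in\overline{O(x)}$, some word $w'$ is admissible on a neighborhood of $x$ and maps that neighborhood into $G$. Prescribe $w'$ followed by $w$, and let $p$ be the length of $w$. Step 3 then repeats $w$ forever.

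By compactness, finitely many prescriptions suffice for $B_R$. On its neighborhood, each is followed with probability at least $(st)^{-q}\Pr(p,q)$. So there is $\pi_R>0$ such that, whatever the past, a round starting in $B_R$ leaves $B_R$ or never ends with probability at least $\pi_R$. The probability of completing $N$ rounds inside $B_R$ is therefore at most $(1-\pi_R)^N$.

Thus, almost surely, a sequence that stays in $B_R$ has a round that never ends, and its selections are eventually periodic. Apply Lemma 3.1(4), and take the union over $R$. □

## 4 Examples

The examples in this section are analyzed exactly. They show that neither the exceptional set nor the number $n$ in Theorem 3.6 can be improved in general.

### 4.1 Example 1

We give two problems on the line that satisfy $(\mathrm H_1)$ and for which the unit weights are exceptional.

First take $n=m=1$, $A=1$, $\gamma=1$ and $s\ge2$. Let $C_1=[1,2]$, $C_i=[-2,3]$ for $i\ge2$, and $Q_j=[-1,0]$ for all $j$. At $x=1$ all $f_\nu$ equal $1$. Pairs with $i=1$ fix this point, and the other pairs send it to $0$. At $x=0$ a pair with $i=1$ is selected, and it leads back to $1$.

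If $\omega_{(1,1)}=\omega_{(2,1)}$ is the largest weight, every sequence of zeros and ones without two consecutive zeros is therefore a run of Algorithm 1. So the bound $st-1$ on the dimension of $Z$ is attained.

The failure is not only a matter of ties. To see this we embed a contracted rotation, whose aperiodic orbits are classical [20]. Fix an irrational $\theta\in(0,1)$. Let $\chi(u)=1+\lfloor u\rfloor-\lfloor u+\theta\rfloor$ be the $1$-periodic indicator of $[0,1-\theta)$, and put

$$\varphi(u)=\sum_{l\ge1}2^{-l}\chi(u-l\theta)=1-\tfrac12\lfloor u\rfloor+\sum_{l\ge1}2^{-l-1}\lfloor u-l\theta\rfloor.$$

This function is $1$-periodic, takes values in $[0,1]$, and satisfies $\varphi(u+\theta)=(\varphi(u)+\chi(u))/2$. It is strictly increasing on $[0,1)$, because the multiples of $\theta$ are dense modulo $1$.

Put $b=\varphi(1-\theta)$, and take

$$A=(1,0)^T,\quad\gamma=\tfrac12,\quad C_1=[0,1],\quad Q_1=\{(0,1)^T\},\quad Q_2=\{(1,\sqrt{2b})^T\}.$$

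All sets are strongly convex, and $A$ has full column rank. With unit weights, a point $x\in[0,1]$ is mapped to $x/2$ if $x>b$, and to $(x+1)/2$ if $x<b$. Hence $x_k=\varphi(k\theta)$ is a run of the algorithm of [16]. It never meets a tie, and it has infinitely many cluster points.

### 4.2 Example 2

In the next problem the iterates steer themselves toward a tie, wherever the weights place it. A small change of the weights therefore does not help.

**Theorem 4.1.** *For every $n\ge3$ there is an MSFP with $m=n$, $s=3$, $t=1$, an invertible $A$ and $L=1$ that satisfies $(\mathrm H_{n-1})$ and has the following property for $\gamma=1$. There are a nonempty open set $U\subset\mathbb R^n$ and a neighborhood $\Omega$ of $(1,1,1)$ such that, for every $x_0\in U$ and almost every $\omega\in\Omega$, the sequence of Algorithm 1 is bounded, meets no tie, and does not converge to a cycle.*

*Proof.* Write $x=(\xi,y,y',z)$ with $y'\in\mathbb R^{n-3}$, and identify the pair $(i,1)$ with $i$. Let $\epsilon>0$ be small. Let $A$ multiply the coordinate $y$ by $\epsilon$ and fix the other coordinates, and let $Q_1$ be the $z$-axis. Then

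$$S_1x=(0,(1-\epsilon^2)y,0,z),\qquad d(Ax,Q_1)^2=\xi^2+\epsilon^2y^2+\|y'\|^2.$$

Put $\sigma_1=1$, $\sigma_2=-1$, and

$$\phi_1(x)=1+\tfrac35(\xi-10)-\tfrac45z,\qquad\phi_2(x)=1+\tfrac45(\xi-10)-\tfrac35z.$$

Define $C_3=\{x\mid\xi\ge10\}$ and, for $i=1,2$,

$$C_i=\{x\mid\xi\ge i,\ \ 3+\sigma_iz\ge0,\ \ \epsilon y^2\le2(\xi-i)(3+\sigma_iz),\ \ \phi_i(x)\le0\}.$$

These two sets are given by a second-order cone constraint and a linear inequality, so they are closed and convex.

*Step 1: condition $(\mathrm H_{n-1})$.* Let $p_x$ be the polynomial of degree at most $n-2$ with coefficients $(\xi,y,y')$, starting from the constant term. Put

$$G_l=\{x\mid(-1)^lp_x(l)\le0\},\qquad l=1,\dots,n.$$

Since $\sum_l\binom{n-1}{l-1}(-1)^lp_x(l)=0$, a point lies in all $G_l$ exactly when $p_x=0$. So the half-spaces $AG_l$ have intersection $Q_1$, and we may take $C_1,C_2,C_3,G_1,\dots,G_n$ as test sets.

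All $G_l$ contain the origin. Given any $n-2$ indices $l$, there is a point with $\xi=10$ and $z=2$ whose polynomial vanishes at those indices. These finitely many points do not depend on $\epsilon$, and they lie in $C_1\cap C_2\cap C_3$ as soon as $\epsilon y^2\le16$. Hence any $n-1$ test sets have a common point when $\epsilon$ is small.

*Step 2: the selections.* Call $x$ *low* if

$$1\le\xi\le3,\qquad0<y\le1,\qquad\|y'\|\le1,\qquad|z|\le1.$$

For such a point, $(3,y,y',z)\in C_1\cap C_2$. Hence $f_1(x),f_2(x)\le4$, while $f_3(x)\ge7$. For $\omega$ near $(1,1,1)$, index $3$ is selected, and the next iterate is $(10,(1-\epsilon^2)y,0,z)$.

Call $x$ *high* if $x=(10,y,0,z)$ with $0<y\le1$ and $|z|\le1/4$. Then $4/5\le\phi_i(x)\le6/5$ for $i=1,2$. The projection of $x$ onto $\{\phi_i\le0\}$ has $\xi\ge8$ and $|z|\le2$, so it lies in $C_i$. Therefore

$$f_3(x)^2=100+\epsilon^2y^2,\qquad f_i(x)^2=f_3(x)^2+\phi_i(x)^2\quad(i=1,2).$$

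For $\omega$ near $(1,1,1)$, index $3$ is not a maximizer. Moreover,

$$\omega_2^2f_2(x)^2-\omega_1^2f_1(x)^2=\Phi_\omega(z)+(\omega_2^2-\omega_1^2)\epsilon^2y^2,$$

where

$$\Phi_\omega(z)=\omega_2^2\big(100+(1-\tfrac35z)^2\big)-\omega_1^2\big(100+(1-\tfrac45z)^2\big).$$

For unit weights, $\Phi_\omega(z)=\frac25z-\frac7{25}z^2$. Choose $\Omega$ so small that the preceding statements hold and, in addition:

- $|\omega_2^2-\omega_1^2|\le1/4$;
- $\Phi_\omega'\ge1/4$ on $[-1/4,1/4]$;
- $\Phi_\omega$ has a zero $\zeta=\zeta(\omega)$ with $|\zeta|<1/200$.

For a high point put $u=(z-\zeta)/y^2$. The selected index $i\in\{1,2\}$ then satisfies

$$\sigma_iu\le\epsilon^2.\tag{4.1}$$

*Step 3: an invariant region.* We show that a high point with $|u|\le1/20$ is followed by a low point, and then by another high point with $|u|\le1/20$. All $O(\cdot)$ constants below are absolute.

Let $\bar y=(1-\epsilon^2)y$, and let $x^+=(\xi^+,y^+,0,z^+)$ be the projection of $(0,\bar y,0,z)$ onto $C_i$. Compare it with the point $(i+\epsilon,\bar y,0,z)\in C_i$. Since $\xi^+\ge i$, we get

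$$i\le\xi^+\le i+\epsilon,\qquad|y^+-\bar y|+|z^+-z|=O(\sqrt\epsilon).$$

Near $x^+$, the set $C_i$ is thus described by the single smooth inequality $\xi\ge i+\epsilon y^2/(2(3+\sigma_iz))$. Put

$$a=3+\sigma_iz^+\in[2,4],\qquad\tau=\epsilon\xi^+/a\in[\epsilon/4,3\epsilon/2].$$

The Lagrange conditions for the projection give

$$y^+=\frac{\bar y}{1+\tau},\qquad z^+=z+\sigma_i\frac{\tau(y^+)^2}{2a}.$$

So $x^+$ is low, and the next iterate is $(10,\tilde y,0,z^+)$ with $\tilde y=(1-\epsilon^2)y^+$. The quantity $\tilde u=(z^+-\zeta)/\tilde y^2$ satisfies

$$\tilde u=\frac{(1+\tau)^2}{(1-\epsilon^2)^4}\,u+\frac{\sigma_i\tau}{2a(1-\epsilon^2)^2},$$

and hence

$$\sigma_i(\tilde u-u)=\tau\Big(2\sigma_iu+\frac1{2a}\Big)+O(\epsilon^2).$$

The bracket lies in $[1/40,7/20]$. Therefore $0<\sigma_i(\tilde u-u)<\epsilon$ for small $\epsilon$. With (4.1), this gives

$$-\tfrac1{20}<\sigma_i\tilde u<\epsilon^2+\epsilon<\tfrac1{20}.$$

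In particular $|z^+|\le|\zeta|+1/20<1/4$, so the new point is high.

*Step 4: aperiodicity.* Let

$$U=\{x\mid1<\xi<3,\ \ \tfrac12<y<1,\ \ \|y'\|<1,\ \ |z|<\tfrac1{200}\}.$$

For $x_0\in U$, $\omega\in\Omega$ and small $\epsilon$, the point $x_1$ is high and has $|u|\le1/20$. By Step 3, the iterates alternate between low and high points, so they are bounded. Their $y$-coordinates tend to $0$, and $|z-\zeta|\le y^2/20$ at all high iterates. Hence

$$z_k\to\zeta(\omega).\tag{4.2}$$

Fix $x_0\in U$, and suppose that $\{x_k\}$ converges to a cycle. The coordinate $\xi_{k+1}$ is within $\epsilon$ of $1$, $2$ or $10$ according as $\nu_k=1$, $2$ or $3$. So $\{\nu_k\}$ is eventually periodic.

There are only countably many eventually periodic index sequences. Each of them, together with $x_0$, determines $\{x_k\}$ without reference to $\omega$. By (4.2), $\zeta(\omega)$ lies in a countable set that depends only on $x_0$. The equation $\Phi_\omega(\zeta)=0$ determines $\omega_1/\omega_2$ from $\zeta$, so this ratio also lies in a countable set.

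Finally, a tie can occur only between the indices $1$ and $2$, at one of the countably many points $T_wx_0$. Each such tie determines $\omega_1/\omega_2$. Excluding countably many ratios removes a null subset of $\Omega$, which completes the proof. □

## 5 Conclusion

We have extended the convergence theorem of [16] to inconsistent problems with general closed convex sets. Consistency of any $n+1$ constraints gives convergence to a solution. Condition $(\mathrm H_n)$ gives convergence to a cycle for almost all fixed weights, and for $n\ge3$ condition $(\mathrm H_{n-1})$ does not. Without any such condition, Algorithm 2 almost surely produces a sequence that is unbounded or converges to a cycle.

The convergence theorems for inconsistent problems require a perturbation of the selection rule, and Section 4.1 shows that this cannot be avoided in general. The proofs rely on compactness and give no explicit bound on the period or on the time needed to reach it. Finding such bounds remains open.
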